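# On the Price of Horizon-Free Muon under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-MVR2 evaluates two stochastic gradients per step, whereas Muon-MVR1 evaluates one. Under the Polyak–Łojasiewicz (PL) condition and a uniform gradient bound, Chang et al. (2025) prove horizon-free last-iterate rates of $\mathcal O(T^{-1/3})$ for the former and $\mathcal O(T^{-1/4})$ for the latter. We ask whether this advantage belongs to the estimator or to the requirement that the schedule ignore the horizon. **When the horizon is known, the advantage disappears**: ordinary one-batch momentum attains the optimal expected objective gap $\mathcal O(T^{-1})$. **When it is unknown, the advantage is polynomial**: Muon-MVR2 still attains $\mathcal O(T^{-1})$, while the best exponent for Muon-MVR1 is exactly $2/3$. The lower bound covers all predetermined step sizes and momentum schedules with nonnegative averaging weights, and it holds on isotropic quadratics under mean-square smoothness. The upper bounds need no gradient bound and no noise moments beyond the second. All results allow finitely many Newton–Schulz steps with the original coefficients and small decoupled weight decay.

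**Keywords:** Muon, variance reduction, horizon-free schedules, last-iterate convergence, Polyak–Łojasiewicz condition

## 1 Introduction

Muon (Jordan et al., 2024) orthogonalizes its momentum before each update. Its step length is therefore set by the schedule and does not shrink as the gradient becomes small. This matters most when training may stop at any time, because the same steps must both repair earlier errors and keep the current iterate accurate.

Chang et al. (2025) study such horizon-free schedules for a one-batch estimator, MVR1, and a two-batch estimator, MVR2. Their PL guarantee is faster for MVR2. Both guarantees are upper bounds, however, and they use different smoothness assumptions. Both are also far from the $\mathcal O(T^{-1})$ rate of SGD. This suggests the following question:

*Under the PL condition, does Muon need the second gradient in order to converge quickly, or only in order to converge quickly without knowing when it will stop?*

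We show that the second alternative holds. Table 1 compares the guarantees.

**Table 1.** Bounds on $\mathbb E f(\mathbf X_T)-f^*$ under the PL condition. Here $L$ denotes smoothness of $f$, and $L_+$ denotes mean-square smoothness.

| Result | Estimator | Smooth | Horizon-free | Gradient bound | Rate |
|---|---|---|---|---|---|
| Chang et al. (2025) | MVR1 | $L$ | yes | assumed | $\mathcal O(T^{-1/4})$ |
| Chang et al. (2025) | MVR2 | $L_+$ | yes | assumed | $\mathcal O(T^{-1/3})$ |
| Theorem 1 | MVR1 | $L$ | yes | none | $\mathcal O(T^{-2/3})$ |
| Theorem 2 | MVR1 | $L$ | no | none | $\mathcal O(T^{-1})$ |
| Theorem 3 | MVR2 | $L_+$ | yes | none | $\mathcal O(T^{-1})$ |
| Theorem 4(i) | MVR1, nonnegative weights | $L_+$ | yes | none | never $\mathcal O(T^{-2/3}/\ln T)$ |
| Theorem 4(ii) | either, arbitrary weights | $L$ | yes | none | never $\mathcal O(T^{-2/3}/\ln T)$ |

We make three contributions.

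- We obtain the optimal last-iterate rate $\mathcal O(T^{-1})$ in two ways: with one gradient per step and a known horizon, or with two gradients per step and no horizon.
- We show that giving up both resources lowers the best exponent to $2/3$. The lower bound requires no monotonicity of the step sizes or momentum parameters, so it includes warmup and cyclic schedules.
- We remove the gradient bound, which Chang et al. leave as future work. Their own schedules for standard momentum and for MVR2 turn out to converge at rates $\mathcal O(T^{-1/2})$ and $\mathcal O(T^{-2/3})$.

• **Organization.** Section 2 discusses earlier work, and Section 3 specifies the algorithms. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

• **Notations.** Matrices are bold and belong to $\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $x_+=\max\{x,0\}$. The samples $\xi_t$ are i.i.d., and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. Positive constants $C,c$ may change between occurrences. They depend only on $L,\mu,\sigma,\Delta,n,\rho$ and the schedule constants $\eta,q,A$ introduced below. They do not depend on $T$, $m$, or the number of Newton–Schulz steps.

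## 2 Related Work

### 2.1 Horizon-Free Stochastic Optimization

SGD with steps of order $1/t$ has a horizon-free $\mathcal O(T^{-1})$ rate on smooth PL objectives (Karimi et al., 2016). For its last iterate, an unknown horizon can cost a logarithmic factor on nonsmooth strongly convex problems (Jain et al., 2019), and a factor depending on the condition number for least squares (Ge et al., 2019). Peng et al. (2026) study the corresponding cost for clipped SGD under heavy-tailed noise. The cost found here is a power of $T$, and it arises on well-conditioned quadratics with finite variance.

### 2.2 Analysis of Muon

The MVR2 correction comes from STORM (Cutkosky and Orabona, 2019) and MARS (Yuan et al., 2024). Liu et al. (2025) also combine it with Muon and prove a stationarity bound. Layer-wise PL conditions appear in Riabinin et al. (2025) and Qian and Richtárik (2026). Li and Tan (2026) study last-iterate stationarity with finitely many Newton–Schulz steps. Beretti et al. (2026) consider convergence rates for update maps that are differentiable at the origin, whereas the maps here are scale invariant.

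The closest results are the two PL theorems of Chang et al. (2025). We know of no earlier result that determines the horizon-free PL exponents of these two estimators or separates them from the known-horizon exponent. Appendix A credits the techniques we use.

## 3 Revisiting the Muon Algorithms

### 3.1 Muon-MVR1 and Muon-MVR2

We minimize $f(\mathbf X)=\mathbb E_\xi f(\mathbf X;\xi)$. Fix deterministic sequences $\eta_t\ge0$, $\beta_t\in[0,1)$, $\gamma_t\in[0,1]$, and $\lambda_t\ge0$. Set $\alpha_t=1-\beta_t$, $\mathbf G_t=\nabla f(\mathbf X_t;\xi_t)$, and $\mathbf M_1=\mathbf G_1$.

▶ **Option 1: Muon-MVR1.** For $t\ge2$,
$$\mathbf M_t=\beta_t\mathbf M_{t-1}+\alpha_t\mathbf G_t+\gamma_t\beta_t(\mathbf G_t-\mathbf G_{t-1}).$$
Let $\omega_t=\alpha_t+\gamma_t\beta_t$. We say that the schedule has *nonnegative weights* if
$$\gamma_{t+1}\le\omega_t\qquad(t\ge2).\tag{1}$$
Then $\mathbf M_t$ is a convex combination of $\mathbf G_1,\dots,\mathbf G_t$. Condition (1) holds whenever $\gamma_t$ is nonincreasing, and also whenever $\gamma_{t+1}\le\alpha_t$. It thus covers standard momentum, Nesterov momentum, every constant $\gamma$, and both parameterizations of Chang et al.

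▶ **Option 2: Muon-MVR2.** For $t\ge2$,
$$\mathbf M_t=\beta_t\mathbf M_{t-1}+\alpha_t\mathbf G_t+\gamma_t\beta_t\bigl(\mathbf G_t-\nabla f(\mathbf X_{t-1};\xi_t)\bigr).$$

### 3.2 Practical Muon-MVR

Both options use the update
$$\mathbf X_{t+1}=(1-\eta_t\lambda_t)\mathbf X_t-\eta_t\mathcal Q(\mathbf M_t),$$
with the Muon scale absorbed into the schedules. The map $\mathcal Q$ is either the exact matrix sign or $\operatorname{NS}_K$ for some $K\ge1$. The latter divides its input by the Frobenius norm and then applies $s\mapsto3.4445s-4.7750s^3+2.0315s^5$ to each singular value $K$ times. We set $\mathcal Q(0)=0$.

We use the following bounds of Chang et al. (2025, Appendix D), which hold for all these maps and every $\mathbf M$:
$$\langle\mathbf M,\mathcal Q(\mathbf M)\rangle\ge\tfrac23\|\mathbf M\|,\qquad\|\mathcal Q(\mathbf M)\|_2\le\tfrac54.\tag{2}$$

Throughout, we fix $0\le\rho<2/3$ and require
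$$\eta_t\lambda_t\le1,\qquad\lambda_t\Bigl(\|\mathbf X_1\|+\tfrac54\sqrt n\sum_{j<t}\eta_j\Bigr)\le\rho.\tag{3}$$
This includes $\lambda_t=0$ and the weight-decay schedules of Chang et al. Define $\kappa=\frac23-\rho$ and $d=\frac54\sqrt n+\rho$. The expression in parentheses in (3) bounds $\|\mathbf X_t\|$, so
$$\lambda_t\|\mathbf X_t\|\le\rho,\qquad\|\mathbf X_{t+1}-\mathbf X_t\|\le d\eta_t.\tag{4}$$

## 4 Convergence Analysis

Fix $L\ge\mu>0$ and $\sigma,\Delta>0$.

**Assumption 1.** The function $f$ is $L$-smooth, $f^*=\inf f$ is finite, $f(\mathbf X_1)-f^*\le\Delta$, and $\|\nabla f(\mathbf X)\|^2\ge2\mu(f(\mathbf X)-f^*)$ for all $\mathbf X$.

**Assumption 2.** For all $\mathbf X$, we have $\mathbb E\nabla f(\mathbf X;\xi)=\nabla f(\mathbf X)$ and $\mathbb E\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf X)\|^2\le\sigma^2$.

**Assumption 3.** For all $\mathbf X,\mathbf Y$, we have $\mathbb E\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf Y;\xi)\|^2\le L^2\|\mathbf X-\mathbf Y\|^2$.

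Let $\mathcal P$ be the class of problems satisfying Assumptions 1 and 2, and let $\mathcal P_+$ be the subclass that also satisfies Assumption 3. A schedule is *horizon-free* if it consists of infinite sequences that do not depend on $T$. It may depend on all the parameters of the class.

### 4.1 Last-Iterate Convergence of Muon

#### 4.1.1 Option MVR1

**Theorem 1.** *Let $\eta>0$ and $0<q\le2/3$. Run Muon-MVR1 with*
$$\gamma_t=0,\qquad\alpha_t=t^{-q},\qquad\eta_t=\eta\,t^{-3q/2}.$$
*For every problem in $\mathcal P$ and every $T\ge1$,*
$$\mathbb E f(\mathbf X_T)-f^*\le CT^{-q}.$$
*In particular, $\eta_t=\eta/t$ and $\beta_t=1-t^{-2/3}$ give the horizon-free rate $\mathcal O(T^{-2/3})$.*

The proof is in Appendix D. The next schedule has the same relation between $\eta_t$ and $\alpha_t$, but it uses the horizon inside a logarithm.

**Theorem 2.** *Let $\eta>0$ and $A\ge2\cdot10^5(d/\kappa)\sqrt{L/\mu}$. Given $T$, run Muon-MVR1 with*
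$$\gamma_t=0,\qquad\alpha_t=\min\Bigl\{1,\frac{A\ln(eT/t)}{t}\Bigr\},\qquad\eta_t=\eta\,\alpha_t^{3/2}\qquad(t\le T).$$
*For every problem in $\mathcal P$,*
$$\mathbb E f(\mathbf X_T)-f^*\le C/T.$$

The proof is in Appendix E.

#### 4.1.2 Option MVR2

**Theorem 3.** *Let $\eta>0$, $A\ge1$, and $0<q\le1$. If $q=1$, assume also that $A\ge256(d/\kappa)\sqrt{L/\mu}$. Run Muon-MVR2 with*
$$\gamma_t=1,\qquad\alpha_t=\min\{1,At^{-q}\},\qquad\eta_t=\eta\,t^{-q}.$$
*For every problem in $\mathcal P_+$ and every $T\ge1$,*
$$\mathbb E f(\mathbf X_T)-f^*\le CT^{-q}.$$
*In particular, $q=1$ gives the horizon-free rate $\mathcal O(T^{-1})$.*

The proof is in Appendix F.

**Remark.** Theorem 1 with $q=1/2$ and Theorem 3 with $(q,A)=(2/3,1)$ use the schedules of Chang et al. They double both of the previously proved exponents.

**Remark.** The order $1/T$ is optimal by the classical two-point argument. Take $\frac\mu2(x\mp r)^2$ with additive $N(0,\sigma^2)$ gradient noise and $r=\sigma/(4\mu\sqrt T)$. A sample reveals one Gaussian variable, however often it is queried. After $T$ samples the two laws have Kullback–Leibler divergence $1/8$, and hence total variation distance at most $1/4$. Every method therefore has expected gap at least $3\sigma^2/(256\mu T)$ on one of the two problems.

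### 4.2 Lower Bounds for Horizon-Free Schedules

**Theorem 4.** *Let $\mathbf X_1=0$, and fix any horizon-free schedule. Consider either of the following settings.*

*(i) The method is Muon-MVR1 with nonnegative weights, the class is $\mathcal P_+$, and $L\ge8\mu/\sqrt\kappa$.*

*(ii) The method is Muon-MVR1 or Muon-MVR2 with arbitrary $\gamma_t$, and the class is $\mathcal P$.*

*Let $\psi_t>0$ be nonincreasing with $\sum_t\psi_t^{3/2}<\infty$. Suppose that, for every problem in the class and every $t$,*
$$\mathbb P\bigl(f(\mathbf X_t)-f^*>\psi_t\bigr)\le\tfrac1{10}.\tag{5}$$
*Then the class contains a problem on which $\liminf_t f(\mathbf X_t)>f^*$ with positive probability.*

*Consequently, let $\mathcal R_t$ be the supremum of $\mathbb Ef(\mathbf X_t)-f^*$ over the class. Every positive nonincreasing sequence $\psi_t\ge\mathcal R_t$ satisfies $\sum_t\psi_t^{3/2}=\infty$. In particular,*
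$$\limsup_{T\to\infty}\,T^{2/3}(\ln T)\,\mathcal R_T=\infty.$$

The proof is in Appendix H, and its idea is as follows. To stay within distance $\varepsilon$ of the minimizer, a normalized method must reverse direction after every $\mathcal O(\varepsilon)$ of travel. Unbiased gradients of bounded variance can nevertheless all point the same way for order $\varepsilon^{-2}$ consecutive steps. During such a stretch, one-batch momentum can reverse essentially only once. The average step must therefore be $\mathcal O(\varepsilon^3)$. Accuracy much better than $\varepsilon=t^{-1/3}$ then forces summable steps, and these cannot repair an unlucky start.

MVR2 escapes this argument under mean-square smoothness. Its same-sample difference responds to the iterate's own motion, even while the individual gradients are misleading.

**Remark.** Without weight decay, $L\ge10\mu$ suffices in part (i). Theorems 1–3 and Theorem 4(i) all apply to $\mathcal P_+$, so the separation is not caused by different assumptions. Part (ii) shows that the second gradient improves the exponent only when mean-square smoothness is available.

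**Remark.** Growing batches do not improve the exponent of standard momentum when $T$ counts samples. A step with momentum $\beta$ and batch size $b$ equals $b$ single-sample steps with momenta $W_{i-1}/W_i$, where $W_i=\beta+(1-\beta)i/b$, and with zero step size in all but the last. Theorem 4 covers these schedules.

## 5 Conclusion

Under the PL condition, knowledge of the horizon and same-sample variance reduction are substitutes for Muon. Either one yields the optimal last-iterate rate $\mathcal O(T^{-1})$. With neither, the best exponent for one-batch momentum with nonnegative weights is $2/3$. These conclusions hold for the exact matrix sign and for every finite number of practical Newton–Schulz steps.

## Appendix A. Clarification of Theoretical Novelty

▶ **Relation to the earlier PL analysis.** We take the bounds (2), the weight-decay budget, and the standard descent and tracking identities from Chang et al. (2025). Their PL proof uses the gradient bound to obtain a linear recursion, which controls the objective gap by the size of the tracking error. Our potential controls the gap by the square of that error and needs no gradient bound.

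▶ **Origin of the schedules.** Steps of order $1/t$ with averaging weights of order $t^{-2/3}$ or $1/t$ appear in stochastic Frank–Wolfe methods (Mokhtari et al., 2020; Zhang et al., 2020) and in normalized policy gradient methods (Fatkhullin et al., 2023). The factor $\ln(T/t)$ distributes failure probabilities across time scales, as in the MOSS bandit algorithm (Audibert and Bubeck, 2009).

▶ **Origin of the techniques.** Lemma 6 combines an exponential drift argument (Hajek, 1982) with a quadratic term modeled on pathwise proofs of Doob's inequality (Acciaio et al., 2013). Oracles that hide the gradient in rare events are used by Arjevani et al. (2023), and the bias of sign updates under skewed noise is well known (Karimireddy et al., 2019). The new step in the lower bound is Lemma 8, which turns such an oracle into a restriction on the total step length of an arbitrary schedule.

## Appendix B. Lemmas for Theorems 1–3

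Write $\mathbf S_t=\mathbf M_t-\nabla f(\mathbf X_t)$ and $u_t=\sqrt{2\mu(f(\mathbf X_t)-f^*)}$. Our goal is to bound $\mathbb Eu_t^2$. Define
$$D=d\sqrt{L\mu},\qquad\delta=\frac{\mu\kappa}{2}\le D,\qquad B=\frac{8d}{\kappa},\qquad B'=\frac{2Ld^2}{\kappa}.$$

**Lemma 5.** *Under Assumption 1, we have $|u_{t+1}-u_t|\le D\eta_t$. If $u_t>B\|\mathbf S_t\|+B'\eta_t$, then $u_{t+1}\le u_t-\delta\eta_t$.*

*Proof.* Smoothness implies $\|\nabla f\|^2\le2L(f-f^*)$. Hence $\sqrt{2\mu(f-f^*)+\epsilon}$ is $\sqrt{L\mu}$-Lipschitz for every $\epsilon>0$. Letting $\epsilon\downarrow0$ and using (4) proves the first claim.

For the second claim,
$$
\begin{aligned}
f(\mathbf X_{t+1})-f(\mathbf X_t)
&\overset{(\circ)}{\le}-\kappa\eta_t\|\nabla f(\mathbf X_t)\|+2d\eta_t\|\mathbf S_t\|+\tfrac12Ld^2\eta_t^2\\
&\overset{(\star)}{\le}-\tfrac12\kappa\eta_tu_t.
\end{aligned}
$$
Step $(\circ)$ uses smoothness, (4), and the following consequence of (2):
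$$\langle\nabla f(\mathbf X_t),\mathcal Q(\mathbf M_t)\rangle\ge\tfrac23\|\nabla f(\mathbf X_t)\|-\bigl(\tfrac23+\tfrac54\sqrt n\bigr)\|\mathbf S_t\|.$$
In step $(\star)$, the PL condition gives $\|\nabla f(\mathbf X_t)\|\ge u_t$, and each positive term is at most $\kappa\eta_tu_t/4$. Thus $0\le u_{t+1}^2\le u_t^2-2\delta\eta_tu_t$. Since $u_t>0$, the claim follows. ∎

For the next lemma, let $\mathbf Z_t$ be an adapted process satisfying
$$\mathbf Z_{t+1}=(1-\alpha_{t+1})\mathbf Z_t+\mathbf N_{t+1},\qquad\mathbb E[\mathbf N_{t+1}\mid\mathcal F_t]=0.$$
Given $\ell>0$, $\Gamma\ge1$, and $0\le r\le\Gamma\ell$, put $P=4+2\Gamma/\delta$ and
$$z_t=B\|\mathbf Z_t\|,\qquad y_t=(u_t-Br-z_t)_+,\qquad V_t=e^{u_t/\ell}\bigl(y_t^2+Pz_t^2\bigr).$$
Also put $\theta_t=\eta_t/\ell$ and $\Phi_\ell(u)=(u^2+\ell^2)e^{u/\ell}$.

**Lemma 6.** *Let Assumption 1 hold. Suppose that, at time $t$ and for a deterministic $v_t$,*
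$$\|\mathbf S_t-\mathbf Z_t\|\le r,\qquad4D\theta_t\le\alpha_{t+1}\le\Gamma\theta_t,\qquad\mathbb E[\|\mathbf N_{t+1}\|^2\mid\mathcal F_t]+\eta_t^2\le v_t\le\Gamma\theta_t\ell^2.$$
*Then*
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le\Bigl(1-\frac{\delta\theta_t}{8}\Bigr)V_t+Cv_t.\tag{6}$$
*Moreover, at all times,*
$$u_t^2\le3B^2r^2+3V_t,\qquad\Phi_\ell(u_t)\le C(V_t+\ell^2).\tag{7}$$
*Here $C$ may depend on $\Gamma$, but not on $\ell$ or $r$.*

*Proof.* Since $u_t\le Br+y_t+z_t$, the first bound in (7) holds. If $u_t\ge2B\Gamma\ell$, then $y_t+z_t\ge u_t/2$, and so
$$V_t\ge\tfrac18u_t^2e^{u_t/\ell}.\tag{8}$$
Otherwise $\Phi_\ell(u_t)\le C\ell^2$. This proves the second bound in (7).

Abbreviate $\alpha=\alpha_{t+1}$ and $\theta=\theta_t$. Let $\mathbf E_t=\mathbf Z_t/\|\mathbf Z_t\|$, with $\mathbf E_t=0$ if $\mathbf Z_t=0$. Then
$$z_{t+1}\ge(1-\alpha)z_t+B\langle\mathbf E_t,\mathbf N_{t+1}\rangle.$$
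The variable $u_{t+1}$ is $\mathcal F_t$-measurable, and $(a+b)_+^2\le a_+^2+2a_+b+b^2$ for all real $a,b$. Taking conditional expectations therefore gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le e^{u_{t+1}/\ell}\Bigl(\bar y^2+P(1-\alpha)z_t^2+(1+P)B^2v_t\Bigr),\tag{9}$$
where
$$\bar y=\bigl(u_{t+1}-Br-(1-\alpha)z_t\bigr)_+\le y_t+(u_{t+1}-u_t)_++\alpha z_t.$$

**Case 1: $y_t>B'\eta_t$.** Lemma 5 gives $u_{t+1}\le u_t-\delta\eta_t$. Young's inequality and $\alpha\le\min\{1,\Gamma\theta\}$ give
$$\bar y^2\le\Bigl(1+\frac{\delta\theta}2\Bigr)y_t^2+\Bigl(1+\frac2{\delta\theta}\Bigr)\alpha^2z_t^2\le\Bigl(1+\frac{\delta\theta}2\Bigr)y_t^2+P\alpha z_t^2.$$
The first two terms of (9) thus contribute at most $e^{-\delta\theta}(1+\delta\theta/2)V_t\le e^{-\delta\theta/2}V_t$.

**Case 2: $y_t\le B'\eta_t$.** Now $\bar y\le(B'+D)\eta_t+\alpha z_t$. Since $P\ge4$,
$$\bar y^2+P(1-\alpha)z_t^2\le P(1-\alpha/2)z_t^2+2(B'+D)^2v_t.$$
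In (9), the term containing $z_t^2$ then contributes at most $e^{D\theta-\alpha/2}V_t\le e^{-\delta\theta/2}V_t$.

We have $\delta\theta\le D\theta\le1/4$. In both cases, for a constant $C_1$,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\delta\theta/4)V_t+C_1v_te^{u_t/\ell}.$$
For every $x\ge2B\Gamma$, (8) implies $e^{u_t/\ell}\le e^x+8V_t/(x^2\ell^2)$. Choose such an $x$ with $8C_1\Gamma/x^2\le\delta/8$. Since $v_t\le\Gamma\theta\ell^2$, this proves (6). ∎

## Appendix C. Lemmas for Theorems 1 and 2

Fix $T\ge2$, and consider MVR1 with $\gamma_t=0$ and $\eta_t=\eta\alpha_t^{3/2}$. Suppose that $1=\alpha_1\ge\dots\ge\alpha_T>0$ and
$$\frac1{\alpha_{t+1}}\le\frac1{\alpha_t}+1\quad(t<T),\qquad\alpha_t\le4\alpha_{t'}\quad(t\le t'\le\min\{2t,T\}).\tag{10}$$

Let $\bar k=\lceil\log_2T\rceil$ and $t_k=\lceil T2^{k-\bar k}\rceil$ for $0\le k\le\bar k$. Then $t_0=1$, $t_{\bar k}=T$, $2^{k-1}<t_k\le2^k$, and $t_k/2\le t_{k+1}-t_k\le t_k$. Define
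$$a_k=\alpha_{t_k},\qquad\ell_k=16D\eta\sqrt{a_k},\qquad c_1=\frac{\delta}{4096D},\qquad s_k=c_1t_ka_k.$$

**Lemma 7.** *Let Assumptions 1 and 2 hold. If $k<\bar k$ and $u_{t_k}\le w$ on an event $\mathcal A\in\mathcal F_{t_k}$, then*
$$\mathbb E\bigl[\mathbf 1_{\mathcal A}\Phi_{\ell_k}(u_{t_{k+1}})\bigr]\le C\ell_k^2+C(w^2+\ell_k^2)e^{w/\ell_k-2s_k}.\tag{11}$$
*For $0\le w\le s_k\ell_k$, the right side is at most $C\ell_k^2$. In addition, $\mathbb E\Phi_{\ell_k}(u_{t_k})\le C\ell_k^2$ for every $k\le\bar k$ with $a_k=1$.*

*Proof.* Set $\mathbf Z_1=\mathbf S_1$ and $\mathbf N_{t+1}=\alpha_{t+1}(\mathbf G_{t+1}-\nabla f(\mathbf X_{t+1}))$. The remainder $\mathbf R_t=\mathbf S_t-\mathbf Z_t$ satisfies $\mathbf R_1=0$ and
$$\mathbf R_{t+1}=\beta_{t+1}\bigl(\mathbf R_t+\nabla f(\mathbf X_t)-\nabla f(\mathbf X_{t+1})\bigr).$$
With $J=4Ld\eta$, we claim that
$$\mathbb E\|\mathbf Z_t\|^2\le\sigma^2\alpha_t,\qquad\|\mathbf R_t\|\le J\sqrt{\alpha_t}.\tag{12}$$
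Both bounds hold at $t=1$. The first condition in (10) implies $\beta_{t+1}\alpha_t\le\alpha_{t+1}$ and $\alpha_t\le2\alpha_{t+1}$. The induction step is then
$$
\begin{aligned}
\mathbb E\|\mathbf Z_{t+1}\|^2&\le\sigma^2(\beta_{t+1}^2\alpha_t+\alpha_{t+1}^2)\le\sigma^2\alpha_{t+1},\\
\|\mathbf R_{t+1}\|&\le\beta_{t+1}\sqrt{\alpha_t}\,(J+Ld\eta\alpha_t)
\le\sqrt{\alpha_{t+1}}\Bigl(1-\frac{\alpha_{t+1}}2\Bigr)J\Bigl(1+\frac{\alpha_{t+1}}2\Bigr)\le J\sqrt{\alpha_{t+1}}.
\end{aligned}
$$

For $t_k\le t<t_{k+1}$, take $\ell=\ell_k$, $r=J\sqrt{a_k}$, and $v_t=(\sigma^2+\eta^2)a_k^2$. By (10),
$$\frac{a_k}{128D}\le\theta_t\le\frac{a_k}{16D},\qquad\frac{a_k}4\le\alpha_{t+1}\le a_k,\qquad\theta_t\ell_k^2\ge2D\eta^2a_k^2.$$
Lemma 6 therefore applies with a constant $\Gamma$ independent of $k$ and $T$. The sum of $\delta\theta_t/8$ over this window is at least $2s_k$. Multiplying (6) by $\mathbf 1_{\mathcal A}$, using $v_t\le\Gamma\theta_t\ell_k^2$, and iterating gives
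$$\mathbb E[\mathbf 1_{\mathcal A}V_{t_{k+1}}]\le e^{-2s_k}\mathbb E[\mathbf 1_{\mathcal A}V_{t_k}]+C\ell_k^2.$$
By (12), $\mathbb E[\mathbf 1_{\mathcal A}V_{t_k}]\le e^{w/\ell_k}(w^2+C\ell_k^2)$. Now (7) proves (11). The simplified bound follows because $(1+s^2)e^{-s}$ is bounded for $s\ge0$.

If $a_k=1$, then $\alpha_t=1$ for all $t\le t_k$. The same parameters then work on the whole interval $1\le t<t_k$, with $\ell_k=16D\eta$. Hence $\mathbb EV_{t_k}\le\mathbb EV_1+C\ell_k^2\le C\ell_k^2$, where we used $u_1\le\sqrt{2\mu\Delta}$. Another application of (7) gives the last claim. ∎

## Appendix D. Proof of Theorem 1

*Proof.* The sequence $\alpha_t=t^{-q}$ satisfies (10). Lemma 5 gives the deterministic bound $u_T\le CT$, so we may assume that $T$ exceeds a sufficiently large constant.

Because $q\le2/3$, the quantity
$$s_k\ell_k=16D\eta c_1\,t_k^{1-3q/2}$$
is nondecreasing in $k$. Set
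$$k_0=\lfloor4c_1\bar k\rfloor\le\bar k/2,\qquad H=s_{k_0}\ell_{k_0}\ge16D\eta c_1,\qquad w_k=(\bar k-k)H.$$
During window $k$, the value of $u_t$ increases by at most $D\eta t_ka_k^{3/2}=s_k\ell_k/(16c_1)$. For large $T$, every realization therefore satisfies
$$u_{t_{k_0}}\le u_1+\frac{k_0H}{16c_1}\le\frac{\bar kH}{2}\le w_{k_0}.$$

Let $\mathcal A_k=\{u_{t_j}\le w_j\text{ for }k_0\le j\le k\}$, so that $\mathbb P(\mathcal A_{k_0})=1$. For $k_0\le k\le\bar k-2$,
$$
\mathbb P(\mathcal A_k\setminus\mathcal A_{k+1})
\overset{(\circ)}{\le}Ce^{-w_{k+1}/\ell_k}+C\Bigl(1+\frac{w_k^2}{\ell_k^2}\Bigr)e^{H/\ell_k-2s_k}
\overset{(\star)}{\le}C\bar k^2T^2e^{-s_{k_0}}.
$$
Step $(\circ)$ is Markov's inequality applied to (11). Step $(\star)$ uses
$$\frac{w_{k+1}}{\ell_k}\ge\frac H{\ell_{k_0}}=s_{k_0},\qquad\frac H{\ell_k}\le s_k,\qquad s_{k_0}\le s_k\le T.$$
Since $s_{k_0}\ge c_1t_{k_0}^{1/3}\ge cT^{4c_1/3}$, the probability that $\mathcal A_{\bar k-1}$ fails decays faster than every power of $T$. As $u_T\le CT$, this failure contributes at most $C/T$ to $\mathbb Eu_T^2$.

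Finally, $w_{\bar k-1}=H\le s_{\bar k-1}\ell_{\bar k-1}$. Lemma 7 gives
$$\mathbb E[\mathbf 1_{\mathcal A_{\bar k-1}}u_T^2]\le C\ell_{\bar k-1}^2\le CT^{-q}.$$
Dividing by $2\mu$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

*Proof.* Assume $T\ge2$. On $[1,T]$, the derivative of $t/(A\ln(eT/t))$ lies in $(0,2/A]$. When $t$ at most doubles, $A\ln(eT/t)/t$ decreases by a factor of at most $2(1+\ln2)<4$. Hence (10) holds. The assumption on $A$ also implies $A\ge24/c_1$.

Put $\Lambda_k=A\ln(eT/t_k)$, and let $k_*$ be the largest index with $a_{k_*}=1$. Then
$$\frac{\Lambda_k}{4t_k}\le a_k\le\frac{\Lambda_k}{t_k}\qquad(k_*\le k<\bar k).\tag{13}$$
For $k=k_*$, the lower bound follows from $\Lambda_k/t_k\le4\Lambda_{k+1}/t_{k+1}<4$. For larger $k$, the upper bound is an equality.

Set $w_k=s_k\ell_k$ and $\mathcal A_k=\{u_{t_j}\le w_j\text{ for }k_*\le j\le k\}$, with $\mathcal A_{k_*-1}$ the whole space. We claim that
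$$\mathbb E\bigl[\mathbf 1_{\mathcal A_{k-1}}u_{t_k}^2e^{u_{t_k}/(2\ell_k)}\bigr]\le C\ell_k^2\qquad(k_*\le k\le\bar k).\tag{14}$$
For $k=k_*$, this follows from the last assertion of Lemma 7. For $k>k_*$, it follows from (11) on window $k-1$ and from $\ell_{k-1}\le2\ell_k$.

Suppose that the first violated threshold has index $k<\bar k$. By Lemma 5 and (13),
$$u_T-u_{t_k}\le D\eta\Lambda_k^{3/2}\sum_{t\ge t_k}t^{-3/2}\le24D\eta\,t_ka_k^{3/2}=\frac{3w_k}{2c_1}.$$
Since $u_{t_k}>w_k$ on this event, we have $u_T\le Cu_{t_k}$ there. Therefore
$$
\mathbb E[\mathbf 1_{\mathcal A_{k-1}\setminus\mathcal A_k}u_T^2]
\overset{(\circ)}{\le}C\ell_k^2e^{-s_k/2}
\overset{(\star)}{\le}C\frac{\Lambda_k}{t_k}\Bigl(\frac{t_k}{T}\Bigr)^3
\le\frac{Ct_k}{T^2}.
$$
Step $(\circ)$ uses (14). Step $(\star)$ uses $s_k/2\ge c_1\Lambda_k/8\ge3\ln(eT/t_k)$. The last step uses $\Lambda_k\le AT/t_k$.

These contributions sum to at most $C/T$, because $\sum_kt_k\le4T$. On the remaining event, (14) gives
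$$\mathbb E[\mathbf 1_{\mathcal A_{\bar k-1}}u_T^2]\le C\ell_{\bar k}^2\le C/T.$$
This proves the theorem. ∎

## Appendix F. Proof of Theorem 3

*Proof.* Let $\mathbf H_{t+1}=\mathbf G_{t+1}-\nabla f(\mathbf X_t;\xi_{t+1})$. For $\gamma_t=1$, the MVR2 recursion gives $\mathbf S_{t+1}=\beta_{t+1}\mathbf S_t+\mathbf N_{t+1}$, where
$$\mathbf N_{t+1}=\alpha_{t+1}\bigl(\mathbf G_{t+1}-\nabla f(\mathbf X_{t+1})\bigr)+\beta_{t+1}\bigl(\mathbf H_{t+1}-\mathbb E[\mathbf H_{t+1}\mid\mathcal F_t]\bigr).$$
This increment has conditional mean zero. Assumptions 2 and 3, together with (4), imply
$$\mathbb E[\|\mathbf N_{t+1}\|^2\mid\mathcal F_t]\le2\sigma^2\alpha_{t+1}^2+2L^2d^2\eta_t^2.$$

In Lemma 6, take $\mathbf Z_t=\mathbf S_t$, $r=0$, $\ell=8D\eta/A$, and $v_t=Ct^{-2q}$. Then $\theta_t=At^{-q}/(8D)$. For $t\ge A^{1/q}$ we have $4D\theta_t\le\alpha_{t+1}\le8D\theta_t$, so all hypotheses hold with a constant $\Gamma$. Thus
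$$\mathbb EV_{t+1}\le(1-at^{-q})\,\mathbb EV_t+C_2t^{-2q},\qquad a=\frac{\delta A}{64D}.$$

There is a constant integer $t_*\ge A^{1/q}$ such that $at^{-q}\ge2q/t$ for all $t\ge t_*$. This is immediate for $q<1$. For $q=1$, the assumption on $A$ gives $a\ge2$. The expectation $\mathbb EV_{t_*}$ is bounded by a constant, by Lemma 5 and the bound on the increments $\mathbf N_t$.

Choose $C_3=\max\{2C_2/a,\;t_*^q\,\mathbb EV_{t_*}\}$. If $t\ge t_*$ and $\mathbb EV_t\le C_3t^{-q}$, then
$$\mathbb EV_{t+1}\le C_3t^{-q}\Bigl(1-\frac a2t^{-q}\Bigr)\le C_3t^{-q}\Bigl(1-\frac qt\Bigr)\le C_3(t+1)^{-q}.$$
Induction and (7) give $\mathbb Eu_T^2\le3C_3T^{-q}$ for $T\ge t_*$. Lemma 5 covers the earlier times. ∎

## Appendix G. Lemmas for Theorem 4

In this appendix, $f(\mathbf X)=\frac\mu2\|\mathbf X\|^2$, and only the $(1,1)$ entry of the gradient is noisy. Since $\mathbf X_1=0$, all other entries of $\mathbf X_t$ and $\mathbf M_t$ remain zero. Write $x_t,M_t,G_t$ for the $(1,1)$ entries.

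By (2), $\mathcal Q$ acts on this entry as $M\mapsto\chi\operatorname{sign}(M)$ for a constant $\chi\in[2/3,5/4]$. Hence (4) gives
$$|x_{t+1}-x_t|\le(2-\kappa)\eta_t,\qquad(x_t-x_{t+1})\operatorname{sign}(M_t)\ge\kappa\eta_t\quad\text{if }M_t\ne0.\tag{15}$$

**Lemma 8.** *In either setting of Theorem 4, there are constants $\varepsilon_0,C>0$, independent of the schedule, with the following property. Let $s\ge2$ and $0<\varepsilon\le\varepsilon_0$. Suppose that $\mathbb P(|x_t|>\varepsilon)\le1/10$ for all $s\le t\le2s$ and every problem of the above form in the class. Then*
$$\sum_{t=s}^{2s-1}\eta_t\le C(\varepsilon+s\varepsilon^3).\tag{16}$$

*Proof.* **Step 1: individual steps.** First use additive $N(0,\sigma^2)$ noise. The fresh noise enters $M_t$ with a positive coefficient, so $M_t\ne0$ almost surely. For $s\le t<2s$, both $|x_t|$ and $|x_{t+1}|$ are at most $\varepsilon$ with positive probability. By (15), the deterministic steps satisfy
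$$\eta_t\le\bar\eta:=2\varepsilon/\kappa\qquad(s\le t<2s).$$

**Step 2: the oracle.** Define
$$b=\mu(\varepsilon+44\bar\eta),\qquad\nu=\frac\kappa{64},\qquad p=\frac{8b^2}{\sigma^2},\qquad\tau=\Bigl\lfloor\frac1{10p}\Bigr\rfloor.$$
Choose $\varepsilon_0$ small enough that $p\le\nu$. Then $\tau\ge1/(20p)\ge c\varepsilon^{-2}$.

Let $h(x)$ be the projection of $\mu x$ onto $[-b,b]$. A sample consists of independent variables $\zeta\sim\operatorname{Bernoulli}(\nu)$ and $\iota\sim\operatorname{Bernoulli}(p)$. In the two settings, respectively, define the noisy entry by
$$
\begin{aligned}
\text{(i)}\quad g(x)&=\mu x-h(x)-b+\frac\zeta\nu\bigl(h(x)-b\bigr)+\frac{2b\,\iota}{p},\\
\text{(ii)}\quad g(x)&=\mu x-h(x)-b+\frac\iota p\bigl(h(x)+b\bigr).
\end{aligned}
$$
Each is the derivative of a convex sample loss and has mean $\mu x$. Each has variance at most $4b^2/\nu+4b^2/p\le\sigma^2$.

In (i), the slope of $g$ is $\mu$ where $|\mu x|>b$ and $\zeta\mu/\nu$ where $|\mu x|<b$. Its second moment is at most $\mu^2/\nu\le L^2$. Integrating the slope and applying Jensen's inequality verifies Assumption 3. Both oracles therefore belong to their required classes.

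**Step 3: a block with too much travel.** Take a block of at most $\tau$ consecutive indices in $[s,2s)$, beginning at $j_0$. Suppose that its steps sum to more than $22\bar\eta$. By Step 1, it contains adjacent deterministic intervals $I_1=[j_0,j_1)$ and $I_2=[j_1,j_2)$ with
$$10\bar\eta\le\sum_{t\in I_i}\eta_t\le11\bar\eta\qquad(i=1,2).$$
Put $I=I_1\cup I_2$. With probability at least $1/2$, all of the following hold:

- $|x_{j_0}|,|x_{j_1}|,|x_{j_2}|\le\varepsilon$;
- $\iota_t=0$ for every $t\in I$;
- $\sum_{t\in I}\eta_t\zeta_t\le220\nu\bar\eta<7\varepsilon$.

Indeed, the three failure probabilities are at most $3/10$, $\tau p\le1/10$, and $1/10$, the last by Markov's inequality. Fix an outcome in this event. By (15), $|\mu x_t|\le b$ for all $j_0\le t\le j_2$.

**Step 4: at most one reversal.** In setting (i), for $t\in I$,
$$G_t=-b+Y_t,\qquad Y_t=\frac{\zeta_t}{\nu}(\mu x_t-b)\le0.$$
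Define $U_t=M_t-\omega_tY_t$. For $j_0<t<j_2$, the MVR1 recursion and (1) give
$$U_t=\beta_tU_{t-1}-\alpha_tb+\beta_t(\omega_{t-1}-\gamma_t)Y_{t-1}<\beta_tU_{t-1}.\tag{17}$$

In setting (ii), define $U_t=M_t$. Every gradient used at a time $j_0<t<j_2$ equals $-b$. The correction term therefore vanishes for both estimators, and again $U_t=\beta_tU_{t-1}-\alpha_tb<\beta_tU_{t-1}$.

In both settings, once $U_t\le0$, all later values in $I$ are strictly negative. Thus either $U_t>0$ throughout $I_1$, or $U_t<0$ throughout $I_2$. Also, $M_t=U_t$ whenever $\zeta_t=0$. On the interval $I_i$ where $U_t$ has constant sign, (15) yields
$$|x_{j_i}-x_{j_{i-1}}|\ge\kappa\sum_{t\in I_i}\eta_t-2\sum_{t\in I_i}\eta_t\zeta_t>20\varepsilon-14\varepsilon.$$
This contradicts $|x_{j_i}-x_{j_{i-1}}|\le2\varepsilon$.

Every block of at most $\tau$ indices consequently has total step length at most $22\bar\eta$. Covering $[s,2s)$ by $\lceil s/\tau\rceil$ blocks proves (16). ∎

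## Appendix H. Proof of Theorem 4

*Proof.* Put $\varepsilon_k=\sqrt{2\psi_{2^k}/\mu}$. Cauchy's condensation test gives $\sum_k2^k\varepsilon_k^3<\infty$. For all large $k$, condition (5) and the monotonicity of $\psi_t$ allow us to apply Lemma 8 with $s=2^k$ and $\varepsilon=\varepsilon_k$. Since $\varepsilon_k\le2^k\varepsilon_k^3+2^{-k/2}$, summing (16) gives
$$\sum_t\eta_t<\infty.$$

Choose $r>0$ with $\mu r\le\sigma$ and $\mu r^2/2\le\Delta$. Let $\mathbf E_{11}$ be the first matrix unit, and consider
$$f_\pm(\mathbf X)=\frac\mu2\|\mathbf X\mp r\mathbf E_{11}\|^2,\qquad\nabla f_\pm(\mathbf X;\iota)=\mu\mathbf X\mp2\mu r\iota\,\mathbf E_{11},\qquad\iota\sim\operatorname{Bernoulli}(1/2).$$
Both problems belong to $\mathcal P_+$.

Choose $t_*$ with $d\sum_{t\ge t_*}\eta_t\le r/2$. With probability $2^{-t_*}$, the first $t_*$ samples are all zero. On this event, the two runs reach the same deterministic point $\mathbf X_{t_*}$. That point is at distance at least $r$ from one of the two minimizers. On the corresponding problem, (4) keeps every later iterate at distance at least $r/2$ from the minimizer. The objective gap thus stays at least $\mu r^2/8$ with positive probability. This proves the first assertion.

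Now suppose that $\mathcal R_t\le\psi_t$ for a positive nonincreasing sequence with $\sum_t\psi_t^{3/2}<\infty$. By Markov's inequality, (5) holds with $10\psi_t$ in place of $\psi_t$. The preceding argument gives $\mathcal R_t\ge2^{-t_*}\mu r^2/8$ for all $t\ge t_*$, which contradicts $\psi_t\to0$.

Each $\mathcal R_t$ is finite by Lemma 5. If the limit superior in the theorem were finite, a constant multiple of $t^{-2/3}/\ln(t+1)$ would be such a sequence. This proves the last assertion. ∎

## Appendix I. Future Work

The results identify the exponents in $T$, but a logarithmic gap remains between Theorems 1 and 4. We have not optimized the constants, and the potential in Lemma 6 can make them exponential in the other problem parameters.

The lower bound concerns last iterates and guarantees that are uniform over the class. Its noise law varies with the time scale, so it does not exclude faster rates for a fixed noise distribution, for averaged iterates, or for data-dependent schedules. It also remains open whether MVR1 with negative averaging weights can improve on the exponent $2/3$ over $\mathcal P_+$.
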